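\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremprime}{Theorem 1$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\intR}{\int_{-\infty}^{\infty}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\UP}{\mathcal{UP}}
\newcommand{\UZ}{\mathcal{UZ}}

\title{Bode-Like Integrals of Continuous-Time Linear Plants subject to Gaussian Noise and Causal Feedback: A Projection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the lower bounds of Wan, Li and Hovakimyan on four Bode-like integrals. The plant is scalar, linear and time-invariant, the noise is stationary Gaussian with a Paley--Wiener spectrum, and the loop signals are at least asymptotically wide-sense stationary. The causal controller may be nonlinear and randomized. Projecting the signals onto the linear span of the noise gives analytic transfer functions, and Jensen's inequality then gives the bounds, with no sampling or entropy estimates. We assume that the spectral information rate subtracted in the original proof is finite. That proof needs this condition tacitly, and the printed statement is false if it is simply omitted.
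\end{abstract}

\section{Introduction}\label{sec1}

Unstable poles and nonminimum phase zeros limit how well feedback can reject noise. For linear controllers, these limits are expressed by the Bode integrals \cite{Bode,FL,Middleton,Seron}. A nonlinear loop has no transfer function, but ratios of power spectral densities (PSDs) can take its place. The resulting Bode-like integrals were bounded by information-theoretic methods, first in discrete time \cite{Zang,Martins} and then in continuous time \cite{LH}.

Wan, Li and Hovakimyan \cite[Corollary~3]{WLH} bounded the continuous-time integrals of sensitivity, load disturbance sensitivity, complementary sensitivity and noise sensitivity. Their argument samples the signals, compares differential entropies with Gaussian ones, passes to the limit, and invokes Pinsker's formula for mutual information rates \cite{Pinsker}. The link with the poles is imported from \cite[Theorem~4.8]{LH}. Elementary derivations are known for rational linear controllers \cite{Wu,WLHsimple}. For white channel noise, \cite{WLHmmse} avoids sampling by means of Duncan's theorem, taking an information rate as the measure of performance.

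This paper proves the four bounds of \cite[Corollary~3]{WLH} from one observation. When the noise $w$ is Gaussian, the ratio $\phi_{uw}/\phi_w$ is a causal transfer function for every causal controller. It vanishes at the unstable poles of the plant, and its modulus is at most $\sqrt{\phi_u/\phi_w}$. Jensen's inequality therefore gives the sensitivity bound, up to a boundary term at infinity. That term disappears when the information rate subtracted in \cite{WLH} is finite. We state this finiteness as a hypothesis: the original argument requires it (Remark~\ref{remJ}), and the bounds can fail without it (Remark~\ref{remEx}). The mutual information inequalities that serve as intermediate steps in \cite{WLH} are bypassed and are not reproved.

The main ingredients are classical. The causal linear part of a nonlinear system with Gaussian input is the first term of Wiener's expansion \cite{Wiener}, and it is familiar in system identification \cite{Enqvist}. A related reduction to linear feedback appears in the theory of Gaussian feedback capacity \cite{CP}. Poisson and Jensen formulas were applied to linear loops in \cite{FL,BD}, and frequency inversion comes from \cite{Middleton}. Our contribution is to combine them and to control the boundary term by the information rate.

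Section~\ref{sec2} describes the loop and collects the textbook facts that we use. Section~\ref{sec3} proves two lemmas, Section~\ref{sec4} deduces the bounds, and Section~\ref{sec5} concludes.

\textit{Notations.} We write $j=\sqrt{-1}$ and $\Cp=\{s:\operatorname{Re}s>0\}$. Logarithms are natural, and $\log^+=\max(\log,0)$. Signals are real, scalar, measurable processes. Relations between functions of $\omega$ hold almost everywhere. An integral \emph{exists} if the positive or the negative part of its integrand is integrable. A lower bound equal to $-\infty$ asserts nothing.

\section{Preliminaries and Problem Formulation}\label{sec2}

The input $u$ and output $y$ of the plant satisfy
\begin{equation}\label{plant}
\chi(d/dt)\,y=\psi(d/dt)\,u,\qquad G(s)=\psi(s)/\chi(s),
\end{equation}
in the sense of distributions, where $\chi$ and $\psi$ are nonzero real polynomials. A state-space model with any initial state has this form, with $\chi(s)=\det(sI-A)$. The poles $p_i$ and zeros $z_i$ of $G$ in $\Cp$, listed with multiplicity, form $\UP$ and $\UZ$. Both lists are closed under conjugation.

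As in \cite{WLH}, there are two configurations. Under \emph{control noise} $w$, the controller produces $v$ from $y$, and $w=u+v$. Under \emph{measurement noise} $d$, it produces $u$ from $e$, and $d=y+e$. Let $\xi$ denote the noise in question. The standing assumptions are as follows.

\begin{itemize}
\item[(A1)] \emph{Gaussian noise.} The process $\xi$ is zero-mean stationary Gaussian on $\mathbb{R}$, and its PSD satisfies the Paley--Wiener condition $\intR|\log\phi_\xi|\,(1+\omega^2)^{-1}d\omega<\infty$.
\item[(A2)] \emph{Causality.} There is a random element $\theta$, independent of $\xi$, such that each loop signal at time $t\ge0$ is a measurable function of $\theta$ and $\{\xi(\tau):\tau\le t\}$.
\item[(A3)] \emph{Stability and stationarity.} Each loop signal $a$ has $\sup_{t\ge0}\mathbb{E}[a(t)^2]<\infty$. For $b\in\{a,\xi\}$ there is an integrable function $\phi_{ab}$ such that
\[
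\lim_{t\to\infty}\operatorname{Cov}[a(t),b(t-\tau)]=\frac1{2\pi}\intR\phi_{ab}(\omega)\,\mathrm{e}^{j\omega\tau}d\omega\qquad(\tau\in\mathbb{R}).
\]
\end{itemize}

The element $\theta$ carries initial states, controller randomness and any other independent noise. Assumption (A3) holds in particular when each pair $(a,\xi)$ is wide-sense stationary with spectral densities, as is assumed in \cite{WLH}. White noise is admitted by imposing the assumptions after a common filter $(1+s)^{-k}$, which changes no ratio of spectra.

Write $\phi_a=\phi_{aa}$, and define the sensitivity-like functions by $T_{a\xi}=\sqrt{\phi_a/\phi_\xi}$. Spectral density matrices are nonnegative definite, so $|\phi_{a\xi}|^2\le\phi_a\phi_\xi$. Apply \eqref{plant} to one or both arguments of the covariances, let $t\to\infty$ by bounded convergence, and take Fourier transforms. This gives the usual relations
\begin{equation}\label{spectra}
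\phi_{y\xi}=G(j\omega)\,\phi_{u\xi},\qquad T_{y\xi}=|G(j\omega)|\,T_{u\xi}.
\end{equation}

\begin{definition}[Spectral information rate]
Let $\rho_{a\xi}^2=|\phi_{a\xi}|^2/(\phi_a\phi_\xi)$, with $\rho_{a\xi}=0$ where $\phi_a=0$. Set
\[
J(\xi;a)=-\frac1{4\pi}\intR\log(1-\rho_{a\xi}^2)\,d\omega,\qquad
\tilde J(\xi;a)=-\frac1{4\pi}\intR\log(1-\rho_{a\xi}^2)\,\frac{d\omega}{\omega^2}.
\]
\end{definition}

\begin{definition}[Class $\mathbb{F}$ \cite{Pinsker,WLH}]
A PSD is in $\mathbb{F}$ if it is a rational function times a factor with values in $[0,1]$ whose logarithm is integrable on $\mathbb{R}$.
\end{definition}

The noise spectra in \cite{WLH} are nonzero members of $\mathbb{F}$, so they satisfy the condition in (A1).

\begin{remark}\label{remJ}
The proof in \cite{WLH} passes through the difference of mutual information rates $I_\infty(u;v)-I_\infty(w;v)$, so it needs $I_\infty(w;v)<\infty$. This implies our hypothesis $J(w;v)<\infty$. Indeed, $w$ is Gaussian, so by the maximum entropy principle $I_\infty(w;v)$ is at least the rate of the jointly Gaussian pair with the same covariances. The latter rate is at least $J(w;v)$ by \cite[p.~181]{Pinsker}, quoted in \cite[Lemma~1]{WLHpsd}. In fact, $J(w;v)$ is the very integral subtracted in \cite[eq.~(15)]{WLH}. This remark only compares hypotheses and is not used in the proofs.
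\end{remark}

Let $H^2$ be the Hardy space of $\Cp$, viewed through its boundary values as a closed subspace of $L^2(d\omega/2\pi)$. A zero-free $W\in H^2$ is \emph{outer} if $\log|W|$ is the Poisson integral of its boundary values. The \emph{Smirnov class} $N^+$ consists of the quotients $K/W$ with $K,W\in H^2$ and $W$ outer. We use three standard facts; see \cite[Chs.~2 and~11]{Duren} or \cite[Ch.~II]{Garnett}.

\begin{property}\label{pAlg}
The class $N^+$ is an algebra of analytic functions on $\Cp$ that contains the bounded ones. Each $F\in N^+$ is determined by its boundary values, and $\log^+|F(j\omega)|/(1+\omega^2)$ is integrable. Moreover $F(1/s)\in N^+$, since $s\mapsto1/s$ is a rotation in the disc coordinate $(1-s)/(1+s)$.
\end{property}

\begin{property}[Spectral factorization]\label{pFac}
Under (A1), $\phi_\xi(\omega)=|W(j\omega)|^2$ for some outer $W\in H^2$.
\end{property}

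\begin{property}[Jensen's inequality]\label{pJen}
Let $\zeta_1,\dots,\zeta_k\in\Cp$, $k\ge0$, be among the zeros of $F\in N^+$, counted with multiplicity. For every $\sigma>0$ distinct from them,
\[
\log|F(\sigma)|+\sum_{i=1}^k\log\left|\frac{\sigma+\bar\zeta_i}{\sigma-\zeta_i}\right|
\le\frac1\pi\intR\frac{\sigma}{\sigma^2+\omega^2}\log|F(j\omega)|\,d\omega .
\]
\end{property}

\section{Analytic Representations of Closed-Loop Spectra}\label{sec3}

The first lemma attaches transfer functions to a nonlinear loop. It is the only step that uses Gaussianity.

\begin{lemma}\label{lem1}
Under (A1)--(A3), for each loop signal $a$ the ratio $\phi_{a\xi}/\phi_\xi$ is the boundary function of some $H_a\in N^+$. Moreover, $H_y=GH_u$ on $\Cp$.
\end{lemma}

\begin{proof}
Work in $\mathcal{L}=L^2(\phi_\xi\,d\omega/2\pi)$. It contains $H_a=\phi_{a\xi}/\phi_\xi$, because $|H_a|^2\phi_\xi\le\phi_a$. For each $t$, the map $\mathrm{e}^{-j\omega\tau}\mapsto\xi(t-\tau)$, $\tau\in\mathbb{R}$, extends to an isometry $f\mapsto\xi_t(f)$ from $\mathcal{L}$ onto the closed complex span of $\xi$. We have
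\begin{equation}\label{proj}
\langle H_a,f\rangle=\lim_{t\to\infty}\mathbb{E}\big[a(t)\,\overline{\xi_t(f)}\big]\qquad(f\in\mathcal{L}).
\end{equation}
For exponentials this is (A3). It extends to all $f$ by density, since $\mathbb{E}[a(t)^2]$ is bounded.

Let $M$ be the closed span of $\{\mathrm{e}^{-j\omega\tau}:\tau\ge0\}$, and let $f\perp M$. Then $\xi_t(f)$ is uncorrelated with $\{\xi(\tau):\tau\le t\}$. These variables are jointly Gaussian, so $\xi_t(f)$ is independent of that past. Since $\theta$ is independent of all of $\xi$, (A2) makes $\xi_t(f)$ independent of $a(t)$. Thus \eqref{proj} vanishes for every $f\perp M$, and so $H_a\in M$.

Take $W$ from Property~\ref{pFac}. Multiplication by $W(j\omega)$ is an isometry from $\mathcal{L}$ to $L^2(d\omega/2\pi)$ that sends the generators of $M$ into $H^2$. Hence $WH_a\in H^2$, and $H_a\in N^+$. Finally, for large $k$ the function $(\chi H_y-\psi H_u)/(1+s)^k$ lies in $N^+$. Its boundary values vanish by \eqref{spectra}, so it is zero.
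\end{proof}

The second lemma is deterministic. For $F\in N^+$, define the boundary term
\[
\beta(F)=\limsup_{\sigma\to+\infty}\frac\sigma2\log|F(\sigma)|.
\]

\begin{lemma}\label{lem2}
Let $F\in N^+$ vanish at $\zeta_1,\dots,\zeta_k\in\Cp$, counted with multiplicity. If $T(\omega)\ge|F(j\omega)|$ and the integral of $\log T$ exists, then
\begin{equation}\label{bode}
\frac1{2\pi}\intR\log T(\omega)\,d\omega\ge\sum_{i=1}^k\operatorname{Re}\zeta_i+\beta(F).
\end{equation}
If $\log(1+|1-F(j\omega)|)$ is integrable, then $\beta(F)=0$.
\end{lemma}

\begin{proof}
Multiplying Property~\ref{pJen} by $\sigma/2$ gives
\[
\frac\sigma2\log|F(\sigma)|+\sum_{i=1}^k\frac\sigma2\log\left|\frac{1+\bar\zeta_i/\sigma}{1-\zeta_i/\sigma}\right|
\le\frac1{2\pi}\intR\frac{\sigma^2}{\sigma^2+\omega^2}\log T(\omega)\,d\omega .
\]
As $\sigma\to\infty$, the $i$th summand tends to $\operatorname{Re}\zeta_i$ and the weight on the right increases to $1$. Monotone convergence for the positive and negative parts of $\log T$ yields \eqref{bode}.

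For the second claim, put $R=1-F$. Given $\sigma$, choose $|\lambda|=1$ with $\lambda R(\sigma)=|R(\sigma)|$. Property~\ref{pJen} with $k=0$, applied to $1+\lambda sR(s)/(s+\sigma)\in N^+$, gives
\[
\sigma\log\Big(1+\frac{|R(\sigma)|}2\Big)
\le\frac1\pi\intR\log\Big(1+\frac{|\omega|}{\sqrt{\sigma^2+\omega^2}}\,|R(j\omega)|\Big)\,d\omega .
\]
The right side tends to $0$ by dominated convergence. Hence $\sigma R(\sigma)\to0$, and $\beta(F)=0$.
\end{proof}

\section{Lower Bounds of Bode-Like Integrals}\label{sec4}

Theorems~\ref{thm1} and~1$'$ together give the four bounds of \cite[Corollary~3]{WLH}. The integrals of $\log|G|$ below exist, possibly with infinite values, because $|G(j\omega)|^2$ is even and rational. We begin with control noise.

\begin{theorem}\label{thm1}
Let the loop with control noise satisfy (A1)--(A3), and let $J(w;v)<\infty$. Then
\begin{align}
\frac1{2\pi}\intR\log T_{uw}(\omega)\,d\omega&\ge\sum_{p_i\in\UP}p_i,\label{b1}\\
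\frac1{2\pi}\intR\log T_{yw}(\omega)\,d\omega&\ge\sum_{p_i\in\UP}p_i+\frac1{2\pi}\intR\log|G(j\omega)|\,d\omega.\label{b2}
\end{align}
\end{theorem}

\begin{proof}
Put $S=H_u$. By Lemma~\ref{lem1}, $GS=H_y$ is analytic on $\Cp$, so $S$ vanishes on $\UP$ with multiplicity. On the imaginary axis, $q=T_{uw}^2-|S|^2\ge0$. From $v=w-u$ we get
\[
\phi_{vw}/\phi_w=1-S,\qquad \phi_v/\phi_w=|1-S|^2+q .
\]
Since $J(w;v)$ is finite, $\rho_{vw}^2<1$. Thus $|1-S|^2=rq$, where $r=\rho_{vw}^2/(1-\rho_{vw}^2)$. The triangle and Cauchy--Schwarz inequalities give
\[
1+|1-S|\le|S|+2|1-S|=|S|+2\sqrt r\sqrt q\le T_{uw}\sqrt{1+4r}\le T_{uw}(1+r)^2 .
\]
Taking logarithms,
\begin{equation}\label{key}
\log T_{uw}\ge\log(1+|1-S|)+2\log(1-\rho_{vw}^2).
\end{equation}
The first term on the right is nonnegative and the second is integrable. So the integral in \eqref{b1} exists in $(-\infty,+\infty]$. If it is $+\infty$, then \eqref{b1} holds. Otherwise \eqref{key} shows that $\log(1+|1-S|)$ is integrable, and Lemma~\ref{lem2} gives \eqref{b1}.

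By \eqref{spectra}, $\log T_{yw}=\log T_{uw}+\log|G|$. Unless the right side of \eqref{b2} is $-\infty$, both summands have integrable negative parts. Their integrals then add, which gives \eqref{b2}.
\end{proof}

For measurement noise, \cite{WLH} places its hypotheses on an \emph{inverse system}. This is a loop of the control-noise type with plant $1/G(1/s)$, in which signals $(\tilde d,\tilde y,\tilde e,\tilde u)$ play the roles of $(w,u,v,y)$. It is tied to the original loop by
\begin{equation}\label{inv}
T_{\tilde y\tilde d}(-1/\omega)=T_{yd}(\omega),\qquad T_{\tilde u\tilde d}(-1/\omega)=T_{ud}(\omega).
\end{equation}
Case (a) below is that formulation. Case (b) makes assumptions only about the physical signals.

\begin{theoremprime}
Suppose that either
\begin{itemize}
\item[(a)] the inverse system satisfies (A1)--(A3), and $J(\tilde d;\tilde e)<\infty$; or
\item[(b)] the loop with measurement noise satisfies (A1)--(A3), and $\tilde J(d;e)<\infty$.
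\end{itemize}
Then
\begin{align}
\frac1{2\pi}\intR\log T_{yd}(\omega)\,\frac{d\omega}{\omega^2}&\ge\sum_{z_i\in\UZ}\frac1{z_i},\label{b3}\\
\frac1{2\pi}\intR\log T_{ud}(\omega)\,\frac{d\omega}{\omega^2}&\ge\sum_{z_i\in\UZ}\frac1{z_i}-\frac1{2\pi}\intR\log|G(j\omega)|\,\frac{d\omega}{\omega^2}.\label{b4}
\end{align}
\end{theoremprime}

\begin{proof}
The substitution $\omega\mapsto-1/\omega$ turns $d\omega$ into $d\omega/\omega^2$. In case (a), the poles of $1/G(1/s)$ in $\Cp$ are the points $1/z_i$. Apply Theorem~\ref{thm1} to the inverse system, substitute, and use \eqref{inv}.

In case (b), Lemma~\ref{lem1} shows that $H_y=GH_u$ vanishes on $\UZ$. Hence $F(s)=H_y(1/s)$ lies in $N^+$ and vanishes at the points $1/z_i$, with multiplicity. Put $T(\omega)=T_{yd}(-1/\omega)$, so that $T\ge|F|$ on the axis. The computation of \eqref{key}, with $d=y+e$ in place of $w=u+v$, gives
\[
\log T(\omega)\ge\log(1+|1-F(j\omega)|)+2\log\big(1-\rho_{ed}^2(-1/\omega)\big).
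\]
The last term is integrable because $\tilde J(d;e)<\infty$. As before, either the integral of $\log T$ is $+\infty$, or Lemma~\ref{lem2} applies with $\beta(F)=0$. This proves \eqref{b3}, and $\log T_{ud}=\log T_{yd}-\log|G|$ gives \eqref{b4}.
\end{proof}

The four bounds are now proved. The same lemmas show what remains true when the rate may be infinite. They also cover controllers with a small delay, a device used in sampling arguments (see \cite[Section~1]{WLHmmse}).

\begin{corollary}\label{cor}
Let the loop with control noise satisfy (A1)--(A3), with $\phi_u,\phi_w\in\mathbb{F}$ and no condition on $J(w;v)$. Then
\begin{equation}\label{gen}
\frac1{2\pi}\intR\log T_{uw}(\omega)\,d\omega\ge\sum_{p_i\in\UP}p_i+\beta(H_u).
\end{equation}
If in addition $v(t)$ is a function of $\theta$ and $\{w(\tau):\tau\le t-\varepsilon\}$ for a fixed $\varepsilon>0$, then \eqref{b1} and \eqref{b2} hold. If the inverse system meets all these conditions, then \eqref{b3} and \eqref{b4} hold.
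\end{corollary}

\begin{proof}
The function $2\log T_{uw}$ is even, and it differs from the logarithm of a rational function by an integrable function. Its integral therefore exists, and Lemmas~\ref{lem1} and~\ref{lem2} give \eqref{gen}.

With the delay, the proof of Lemma~\ref{lem1} applies to $a(t)=v(t+\varepsilon)$. It gives $1-H_u=\mathrm{e}^{-\varepsilon s}Q$ with $Q\in N^+$. By Property~\ref{pJen} and dominated convergence,
\[
\frac{\log|Q(\sigma)|}{\sigma}\le\frac1\pi\intR\frac{\log^+|Q(j\omega)|}{\sigma^2+\omega^2}\,d\omega\longrightarrow0 .
\]
So $|1-H_u(\sigma)|\le\mathrm{e}^{-\varepsilon\sigma/2}$ for large $\sigma$, and $\beta(H_u)=0$. This proves \eqref{b1}. The other bounds follow as in Theorem~\ref{thm1} and case (a) of Theorem~1$'$.
\end{proof}

\begin{remark}\label{remEx}
The hypotheses printed in \cite[Corollary~3]{WLH} do not suffice by themselves. Take $G=1/(s-1)$, $v=2y$ and $\phi_w=1/(1+\omega^2)$, in the stationary regime. The loop is stable, and all signals are Gaussian with rational PSDs. But $H_u=(s-1)/(s+1)$ and $T_{uw}\equiv1$, so \eqref{b1} would read $0\ge1$. Here $J(w;v)=\infty$ and $\beta(H_u)=-1$, and \eqref{gen} is an equality.

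Similarly, $G=(1-s)/(s(s+3))$ with $u=e$ gives a stable loop with a stable inverse system. Here $T_{yd}=(1+\omega^2)^{-1/2}$, and \eqref{b3} would read $-1/2\ge1$. Both discrepancies are the known boundary terms of the linear theory \cite{Seron,Wu,WLHsimple}.
\end{remark}

\begin{remark}
The bound \eqref{b1} is sharp among loops of finite rate. Take $G$ and $w$ from the first example above, and let $v=\frac4{s+3}\,y+\eta$, where $\eta$ is an independent stationary Gaussian noise with PSD $\delta\phi_w/(1+\omega^2)$. Then $H_u=(s-1)(s+3)/(s+1)^2$ and $r=16/(\delta(9+\omega^2))$, so $J(w;v)<\infty$. The left side of \eqref{b1} equals $(1+\sqrt{1+\delta})/2$, which tends to the unstable pole $1$ as $\delta\to0$.
\end{remark}

The passage from \eqref{b1} and \eqref{b3} to \eqref{b2} and \eqref{b4} through the factor $|G|$ was already suggested in \cite[Remark~5]{WLH}. That remark also lists the injectivity assumptions, and the Gaussian condition on the frequency-inverted noise, as topics for further study. No injectivity is used above, and case (b) of Theorem~1$'$ imposes Gaussianity on the physical noise instead. The two theorems also need neither class $\mathbb{F}$ nor finite entropy of the initial state.

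\section{Conclusion}\label{sec5}

Under (A1)--(A3), projection onto the Gaussian noise gives a nonlinear loop analytic transfer functions with the same interpolation constraints as a linear loop. Jensen's inequality turns these constraints into the four Bode-like bounds of \cite{WLH} whenever the relevant spectral information rate is finite. That condition serves only to make the integrals exist and to remove a boundary term, which can be negative without it.

\end{document}
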